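# Offline Reinforcement Learning with Stable Coverage: Which Policies Must the Data Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning with a function class that contains $Q^\star$, without assuming an action gap. Under standard function assumptions, covering all policies is sufficient, while covering one optimal policy is not. Mao (2023) showed that a given distribution covering all near-optimal policies suffices, and asked for the minimum requirement. We locate the boundary for all coverage assumptions that are specified by a rule mapping the action gaps at a state to a set of action distributions. Polynomial sample complexity is possible if and only if the rule satisfies a Hölder stability condition. The boundary is the same under density-ratio realizability and under Bellman completeness, and it does not move when the covering distribution is revealed.

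In particular, it suffices in every MDP to cover one softmax policy of $Q^\star$ and its optimal continuation. In contrast, exponentially many samples can be necessary when the data cover all optimal policies, or even all policies that avoid the worst action. For softmax coverage we also show that side information improves the rate: the sample complexity is $\tilde\Theta(\varepsilon^{-4})$ without the covering distribution and $\tilde O(\varepsilon^{-3})$ with it.

## 1 Introduction and related works

Offline reinforcement learning (RL) seeks a good policy from transitions logged in advance. The most direct approach is to estimate the optimal value function $Q^\star$ and extract a policy from the estimate. Its guarantees rest on assumptions about the dataset and about the function classes.

On the *dataset side*, classical analyses require coverage of every policy (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Pessimistic algorithms need only one good policy to be covered, but they typically model the value functions of all candidate policies (Xie et al., 2021).

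On the *function class side*, realizability of $Q^\star$ alone is insufficient (Foster et al., 2022). It is usually supplemented by Bellman completeness, or by realizability of one density ratio. Following Mao (2023), we call the latter setting *weak realizability*. Guarantees that combine it with single-policy coverage assume an action gap or margin (Chen and Jiang, 2022; Uehara et al., 2023), or replace $Q^\star$ by a regularized target (Zhan et al., 2022; Uehara et al., 2023; Liu et al., 2026). Liu et al. (2026) proved that, without a gap, covering one optimal policy is insufficient even under completeness.

Mao (2023) proposed an intermediate condition. The learner is given a *covering distribution* that covers all near-optimal policies, and the dataset covers the optimal trajectories that start from it. This yields an $N^{-1/4}$ rate with no gap. That work leaves open how far the set of covered policies can be reduced, and whether the covering distribution must be known. We therefore ask:

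> *Which sets of policies must be covered for offline RL with a realizable $Q^\star$ to be sample-efficient in general MDPs?*

The answer depends on how the covered set responds to small changes in $Q^\star$. One policy is enough if it varies in a Hölder-continuous way. A very large set is not enough if nearby values of $Q^\star$ prescribe incompatible behavior. Table 1 compares these results with earlier ones.

**Table 1.** Selected results. The last five rows also assume that optimal continuations from the covering distribution are covered.

| Work | Covered policies | Function assumptions | Outcome |
|---|---|---|---|
| Chen and Jiang (2022) | one optimal | $Q^\star$ and a ratio | needs a gap |
| Liu et al. (2026) | one optimal | $Q^\star$ and completeness | intractable |
| Mao (2023) | all near-optimal | $Q^\star$ and ratios | $N^{-1/4}$, with side information |
| Theorem 1 | any stable rule | $Q^\star$, and a ratio *or* completeness | polynomial, no side information |
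| Theorem 1 | any unstable rule | $Q^\star$, a ratio *and* completeness | intractable, even with side information |
| Theorems 4(a) and 5 | one softmax | $Q^\star$ and a ratio | $N^{-1/4}$ is optimal, no side information |
| Theorem 4(b) | one softmax | $Q^\star$ and a ratio | $N^{-1/3}$, with side information |

Our contributions are the following.

- (Section 3) We give a necessary and sufficient condition for a coverage rule to permit sample-efficient learning.
- (Section 4) We give an estimator of $Q^\star$ that is accurate on a covering distribution it does not know. It takes the minimum over an ensemble chosen by a stable lottery.
- (Section 4) We determine the optimal accuracy exponent when a single softmax policy is covered, and prove that side information lowers it.

## 2 Preliminaries

**Markov decision processes (MDPs).** An MDP has a finite state space $\mathcal S$ of arbitrary size, an action set $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, a transition kernel $P$, random rewards in $[0,1]$, an initial distribution $\mu_0$ and a discount $\gamma$. Put $H=1/(1-\gamma)$. A policy $\pi$ has return $J_\pi\in[0,H]$ and normalized discounted occupancies $\mu_\pi$ on states and $d_\pi$ on state-action pairs. We write $J^\star,V^\star,Q^\star$ for the optimal values and $T$ for the Bellman optimality operator. We fix a stationary, possibly randomized, policy $\pi^\star$ that is greedy for $Q^\star$ at every state.

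**Covering distributions.** A covering distribution $d_c$ is a state-action distribution, with state marginal $\mu_c$. Let $P_{\pi^\star}$ move a state-action distribution forward by one step of $\pi^\star$. The *optimal continuation* of $d_c$ is

$$\nu=(1-\gamma)\sum_{t\ge0}\gamma^tP_{\pi^\star}^t d_c,\qquad\text{so that}\qquad \nu=(1-\gamma)d_c+\gamma P_{\pi^\star}\nu. \tag{1}$$

**Offline learning with function approximation.** The dataset consists of $N$ independent transitions $(s,a,r,s')$ with $(s,a)\sim d^{\mathcal D}$. The distribution $d^{\mathcal D}$ is unknown. We keep the data assumption of Mao (2023).

**Assumption 1 (Covered continuation).** $\nu\le C_{\mathcal D}\,d^{\mathcal D}$.

**Assumption 2 (Function classes).** A finite class $\mathcal Q$ of $[0,H]$-valued functions contains $Q^\star$, and one of the following holds.

- **(R)** A finite class $\mathcal W$ of $[0,C_{\mathcal D}]$-valued functions contains a $w^\star$ with $w^\star d^{\mathcal D}=\nu$.
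- **(B)** $Tq\in\mathcal Q$ for every $q\in\mathcal Q$.

Condition (R) uses the plain density ratio, whereas Mao (2023) first weights $d_c$ by $Q^\star$. Under (B) alone we set $|\mathcal W|=1$. The learner knows $\gamma$, the coverage constants, the classes, and which condition holds. In our lower bounds it may output any randomized, history-dependent policy.

## 3 From $Q^\star$ to a good policy, the exact requirement

We first explain why covering all near-optimal policies is a strong demand. We then define a family of coverage assumptions, state the dichotomy, and describe the obstruction behind it.

### 3.1 The cost of all near-optimal concentrability

**Proposition 1.** If $\mu_\pi\le C_c\mu_c$ for every randomized policy with $J_\pi\ge J^\star-\varepsilon_c$, then $\mu_\pi\le C_c\max\{1,H/\varepsilon_c\}\mu_c$ for every policy.

*Proof.* Let $\theta=\min\{1,\varepsilon_c/H\}$. Occupancies form a convex set, so $(1-\theta)d_{\pi^\star}+\theta d_\pi$ is the occupancy of a policy. That policy is $\varepsilon_c$-optimal, and hence $\theta\mu_\pi\le C_c\mu_c$. ∎

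Thus this condition is all-policy state coverage, up to a polynomial factor. In a deterministic binary tree of depth $\lfloor H\rfloor$, it forces $C_c\max\{1,H/\varepsilon_c\}$ to be exponential in $H$.

### 3.2 Rule-based concentrability

Let $\mathcal X=\{x\in[0,1]^A:\min_a x_a=0\}$. The *gap vector* of a function $q$ at a state $s$ is the point $x_q(s)\in\mathcal X$ given by

$$x_q(s)_a=\min\Big\{1,\ \max_{a'}q(s,a')-q(s,a)\Big\}.$$

A *rule* $\Sigma$ assigns to each $x\in\mathcal X$ a nonempty closed convex set $\Sigma(x)\subseteq\Delta(\mathcal A)$. A *$\Sigma$-policy* is a stationary policy with $\pi(\cdot|s)\in\Sigma(x_{Q^\star}(s))$ at every state.

**Assumption 3 ($\Sigma$-concentrability).** $d_c=\mu_c\times\mathrm{Unif}(\mathcal A)$, and $\mu_\pi\le C_c\mu_c$ for every $\Sigma$-policy $\pi$.

**Remark 1.** Non-stationary policies that obey $\Sigma$ are then covered too. Indeed, maximizing $\mu_\pi(s)$ for a fixed $s$ is a discounted control problem, so a stationary policy attains the maximum.

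Our benchmark is $J_\Sigma$, the smallest return of a $\Sigma$-policy. If $\Sigma$ allows only actions with gap at most $\tau<1$, then $J_\Sigma\ge J^\star-\tau H$. We call $\Sigma$ *tractable* if some learner achieves $\mathbb E[J_\Sigma-J_{\hat\pi}]\le\varepsilon H$ on all instances satisfying Assumptions 1–3, with $N$ polynomial in $H$, $C_c$, $C_{\mathcal D}$, $\log(|\mathcal Q||\mathcal W|)$ and $1/\varepsilon$.

The following modulus measures how closely one can obey $\Sigma$ when the gaps are known only to accuracy $\eta$:

$$\omega_\Sigma(\eta)=\sup_{y\in\mathcal X}\ \min_{p\in\Delta(\mathcal A)}\ \sup_{x\in\mathcal X:\ \|x-y\|_\infty\le\eta}\ \mathrm{TV}\big(p,\Sigma(x)\big). \tag{2}$$

Here $\mathrm{TV}(p,\Sigma(x))$ is the total variation distance to the set. The minimum exists because its objective is Lipschitz in $p$. We call $\Sigma$ *stable* if there are $K,\alpha>0$ with $\omega_\Sigma(\eta)\le K\eta^\alpha$ for all $\eta\in(0,1]$. This is a quantitative form of almost lower semicontinuity (Deutsch and Kenderov, 1983).

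**Theorem 1 (Dichotomy).** A rule is tractable if and only if it is stable. This holds whether we assume (R), (B), or both, and whether or not the learner is given $d_c$.

If $\inf_{\eta>0}\omega_\Sigma(\eta)>0$, then accuracy $\varepsilon=1/(32A)$ requires $e^{\Omega(H)}$ samples, even with $C_c,C_{\mathcal D},|\mathcal Q|,|\mathcal W|$ bounded independently of $H$.

**Table 2.** Consequences of Theorem 1, for $0<\tau<1$.

| Rule $\Sigma(x)$ | $\omega_\Sigma(\eta)$ | Sample complexity |
|---|---|---|
| all distributions on actions with gap at most $\tau$ | $0$ for $\eta\le\tau$ | polynomial |
| the single distribution proportional to $e^{-x_a/\tau}$ | $\le\eta/\tau$ | polynomial |
| all distributions on optimal actions | $\ge1-1/A$ | at least exponential |
| all distributions on the best $k<A$ actions, with fixed tie-breaking | $\ge1/A$ | at least exponential |
| greedy, with uniform exploration at rate $\theta<1$ | $\ge(1-\theta)/2$ | at least exponential |

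For the last three rows, take $y=0$ in (2). Arbitrarily close to $0$, any action can be the unique best and any action can be the unique worst.

For a single-valued rule, $\omega_\Sigma$ is within a factor two of the ordinary modulus of continuity. Such a rule is therefore tractable exactly when it is Hölder continuous. Since $\mathcal X$ is connected, no nonconstant deterministic rule is tractable.

### 3.3 Statistical error under an unstable rule

Mao (2023, Lemma 2) shows that covering all optimal policies suffices when $Q^\star$ is known exactly on the covering distribution. The next theorem shows what happens with finite data, for any rule.

**Theorem 2 (Lower bound).** Let $\eta\in(0,1]$, let $\kappa\in(0,\omega_\Sigma(\eta))$ be rational, let $L\ge1$ be an integer, and let $H\ge64A(L+1)$. Suppose that

$$(N+L)\big(\eta+e^{-\kappa^2L/128}\big)\le\frac1{16A}. \tag{3}$$

There is a family of instances with common $\mathcal Q,\mathcal W,d_c,\mu_0$ that satisfy Assumptions 1–3, with both (R) and (B), and with

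$$C_c=4/\kappa,\qquad C_{\mathcal D}=4A,\qquad |\mathcal Q|\le2A,\qquad|\mathcal W|\le4A.$$

Every learner has $\mathbb E[J_\Sigma-J_{\hat\pi}]\ge H/(16A)$ on some instance in this family.

By Helly's theorem, there are $A$ statistically indistinguishable gap vectors such that every action frequency violates the rule at one of them. For each vector we build an MDP in which a hidden random walk accumulates the violation. Covered policies keep the walk near zero. A learner with the wrong frequencies pushes it to a region that the data almost never visit. The proof is in Appendix C.

## 4 Algorithm and analysis

The algorithm first discards functions that underestimate $Q^\star$ on $d_c$, which it can do without knowing $d_c$. It then removes overestimation by taking a minimum over a small ensemble of the survivors. The ensemble must be small because the underestimation errors of its members add up.

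For a confidence level $\delta\in(0,1)$, put

$$\ell=\log\frac{4|\mathcal Q|^2|\mathcal W|}{\delta},\qquad \beta_R=\frac{5C_{\mathcal D}H^3\ell}{N},\qquad\beta_B=\frac{6H^2\ell}{N}.$$

Let $\mathrm{td}_q=r+\gamma\max_{a'}q(s',a')-q(s,a)$, and let $\hat{\mathbb E}$ denote the sample average.

> **Algorithm 1 (Minimum over a stable ensemble).**
>
> **Input:** the dataset, the classes, a resolution $\eta\in(0,1]$, and a decoder $q\mapsto\pi_q$ that returns a stationary policy.
>
> 1. Let $\hat{\mathcal Q}$ consist of those $q\in\mathcal Q$ that pass the following tests.
>    - Under (R): $\hat{\mathbb E}[wf(\mathrm{td}_q-f/(4H))]\le\beta_R$ for all $w\in\mathcal W$ and all $f=(q'-q)_+$ with $q'\in\mathcal Q$.
>    - Under (B): $\hat{\mathbb E}[e(\mathrm{td}_q-e/2)]\le\beta_B$ for all $e=q'-q$ with $q'\in\mathcal Q$.
> 2. Set $m_0=\eta\sqrt{N/(H^3\ell)}$ and $m=\lceil m_0\rceil$. For $(q_1,\dots,q_m)\in\hat{\mathcal Q}^m$, write $\hat q=\min_k q_k$. Choose a distribution $\lambda$ on $\hat{\mathcal Q}^m$ that minimizes
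> $$\max_{q\in\hat{\mathcal Q}}\ \mathbb E_\lambda\,\hat{\mathbb E}\Big[\frac1A\sum_{a'}\mathbf 1\{q(s,a')<\hat q(s,a')\}\Big]. \tag{4}$$
>
> **Output:** the policy $\hat\pi$ that draws an ensemble from $\lambda$ at the start of the episode and then follows $\pi_{\hat q}$.

### 4.1 Data assumptions and decoders

Under Assumption 3 we use the *rule decoder*: $\pi_q(\cdot|s)$ is a minimizer $p$ in (2) for $y=x_q(s)$.

For softmax policies we can also drop the requirement that all actions be covered. For $\tau\in(0,1]$, the *softmax decoder* is $\pi_q(a|s)\propto e^{q(s,a)/\tau}$. Let $\pi_\tau$ be its output for $q=Q^\star$.

**Assumption 4 (Softmax concentrability).** $d_c=\mu_c\times\pi_\tau$ and $\mu_{\pi_\tau}\le C_c\mu_c$.

Assumptions 1 and 4 place no restriction on the MDP. They hold with $C_c=C_{\mathcal D}=1$ when $d_c=d_{\pi_\tau}$ and $d^{\mathcal D}=\nu$.

### 4.2 Finite-sample guarantees and the value of side information

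**Theorem 3 (General rules).** Under Assumptions 1–3, Algorithm 1 with the rule decoder satisfies, with probability at least $1-\delta$,

$$J_\Sigma-J_{\hat\pi}\le H^2\omega_\Sigma(\eta)+\frac{100\,AC_cC_{\mathcal D}H^{9/2}}{\eta}\sqrt{\frac\ell N}.$$

**Theorem 4 (One softmax policy).** Under Assumptions 1, 2 and 4, each of the following holds with probability at least $1-\delta$.

(a) Algorithm 1 with the softmax decoder and $\eta=\tau$ satisfies

$$J^\star-J_{\hat\pi}\le3H\tau\log A+\frac{384\,AC_cC_{\mathcal D}H^{9/2}}{\tau}\sqrt{\frac\ell N}.$$

(b) Suppose that $\mu_c$ is known. Let $\hat q\in\hat{\mathcal Q}$ minimize $\max_{q\in\hat{\mathcal Q}}\mathbb E_{\mu_c\times\pi_{\hat q}}[(\hat q-q)_+^2]$. Its softmax policy satisfies

$$J^\star-J_{\pi_{\hat q}}\le3H\tau\log A+\frac{1152\,C_cC_{\mathcal D}H^6\ell}{\tau^2N}.$$

The slower statistical term in (a) is unavoidable.

**Theorem 5 (Cost of not knowing $\mu_c$).** Let $N^{-1/2}\le\tau\le1/(4\log(32N))$. There is a family of instances with common $\mathcal Q,\mathcal W,\mu_0$ that satisfy Assumptions 1, 2(R) and 4, with $A=2$, $C_c=2$, $C_{\mathcal D}=10$, $H=O(\log N)$ and $|\mathcal Q|,|\mathcal W|\le32\sqrt N$. Every learner that is not given $\mu_c$ has, on some instance in this family,

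$$\mathbb E[J^\star-J_{\hat\pi}]\ge\frac{H}{2500\,\tau\sqrt N\log(32N)}.$$

Take $\tau=\varepsilon/(6\log A)$, so that the covered policy meets the target accuracy. Under weak realizability, the sample complexity is then $\tilde\Theta(\varepsilon^{-4})$ without $\mu_c$ and $\tilde O(\varepsilon^{-3})$ with it, where we display only the dependence on $\varepsilon$.

**Proof sketch of Theorems 3 and 4.** Put $\varepsilon_{\rm stat}=48C_{\mathcal D}H^4\ell/N$. Two lemmas control the estimator, and both use only Assumptions 1 and 2.

**Lemma 1 (Underestimation).** With probability at least $1-\delta/2$, we have $Q^\star\in\hat{\mathcal Q}$, and every $q\in\hat{\mathcal Q}$ satisfies $\mathbb E_{d_c}[(Q^\star-q)_+^2]\le\varepsilon_{\rm stat}$.

**Lemma 2 (The ensemble).** Let $O_{\hat q}=\{s:\hat q(s,a)>Q^\star(s,a)\text{ for some }a\}$. With probability at least $1-\delta$, every ensemble in $\hat{\mathcal Q}^m$ satisfies $\mathbb E_{d_c}[(Q^\star-\hat q)_+^2]\le m\varepsilon_{\rm stat}$, and

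$$\mathbb E_\lambda\,\mu_c(O_{\hat q})\le2HC_{\mathcal D}\Big(\frac Am+\frac{m\ell}N\Big).$$

For Theorem 3 we compare the decoded policy with the nearest $\Sigma$-policy, which is covered. For Theorem 4 we compare it with $\pi_\tau$ in squared Hellinger distance. The full proofs are in Appendix D.

### 4.3 Comparison with related works

**Algorithms with covering distributions.** The covering distribution and Assumption 1 come from Mao (2023), building on Uehara et al. (2023). Theorem 4(a) keeps that paper's $N^{-1/4}$ rate, while $d_c$ covers a single policy and is never shown to the learner.

**Algorithms with regularization.** Uehara et al. (2023) and Liu et al. (2026) also output softmax policies, but they realize the value function of a regularized MDP. Our value class needs only the unregularized $Q^\star$. Zhan et al. (2022) realize a value function that depends on the data distribution, so their result lies outside our dichotomy. Continuity of action selection was used earlier to prove convergence of approximate policy iteration (Perkins and Precup, 2002).

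**Lower bounds.** The closest is Theorem 1 of Liu et al. (2026), which combines a small gap with an uncovered decision to rule out single optimal coverage under completeness. We use that combination, as well as the random state names of Foster et al. (2022). The Helly argument and the hidden walk extend hardness to every unstable rule, with a realizable ratio and a known covering distribution. The square-root loss in Theorem 5 resembles that of selective classification under arbitrary test distributions (Goldwasser et al., 2020).

**Estimation tools.** The test for (B) is the standard one (Antos et al., 2008; Chen and Jiang, 2019). The test for (R) is a one-sided version, for control, of the weighted pairwise tests of van der Laan et al. (2026). It rests on contraction under occupancy weighting (Tsitsiklis and Van Roy, 1997; van der Laan and Kallus, 2025). Step 2 is a stable lottery in the sense of Cheng et al. (2019), with state-action pairs as voters. Ensemble minima are common in practice (An et al., 2021). Hellinger and second-order performance bounds related to our Lemma 3 appear in Foster et al. (2024) and Liu et al. (2026).

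**Limitations.** The dichotomy concerns rules that depend on local action gaps, and it assumes that all actions are logged at covered states. The lower bounds use independent transitions from an unknown distribution. We do not claim that Algorithm 1 is efficient for implicitly described classes, or that our powers of $H$ are optimal.

## 5 Conclusion and further work

A coverage rule supports sample-efficient learning from a realizable $Q^\star$ exactly when it is stable. Knowing the covering distribution does not change this boundary, but it can improve the rate. It remains to find the corresponding boundary for logs of whole trajectories, and for coverage assumptions that cannot be expressed through local gaps.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $\mu^{\mathcal D}$ | state marginal of $d^{\mathcal D}$ |
| $V_\pi,\ Q_\pi$ | value functions of $\pi$ |
| $f(s,\pi)$ | $\sum_a\pi(a\mid s)f(s,a)$ |
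| $P^\star f(s,a)$ | $\mathbb E_{s'\sim P(\cdot\mid s,a)}f(s',\pi^\star)$ |
| $G(s,a)$ | $V^\star(s)-Q^\star(s,a)$ |
| $\mathrm{hel}^2(p,p')$ | $\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$, which is at most $2$ |

## Appendix B. Helper lemmas

### B.1 Comparing policies

We use two forms of the performance difference lemma (Kakade and Langford, 2002):

$$J_\pi-J_{\pi'}=H\,\mathbb E_{\mu_\pi}[Q_{\pi'}(s,\pi)-Q_{\pi'}(s,\pi')],\qquad J^\star-J_\pi=H\,\mathbb E_{d_\pi}G. \tag{5}$$

The second form also holds for history-dependent $\pi$.

**Lemma 3.** For stationary policies $\pi$ and $\pi'$,

$$J^\star-J_{\pi'}\le3(J^\star-J_\pi)+12H^2\,\mathbb E_{\mu_\pi}\mathrm{hel}^2\big(\pi(\cdot|s),\pi'(\cdot|s)\big).$$

*Proof.* Define

$$v=\frac{V^\star-V_{\pi'}}H,\qquad \phi(s,a)=\frac{V^\star(s)-Q_{\pi'}(s,a)}H=\frac{G(s,a)}H+\gamma\,\mathbb E[v(s')\mid s,a].$$

Both take values in $[0,1]$, and $v(s)=\phi(s,\pi')$. Fix $s$. Let $h$ be the Hellinger distance at $s$, and let $\sigma^2=\mathbb E_\pi(\phi-v)^2$. Since

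$$\pi'-\pi=2\sqrt\pi(\sqrt{\pi'}-\sqrt\pi)+(\sqrt{\pi'}-\sqrt\pi)^2,$$

the Cauchy–Schwarz inequality gives $\mathbb E_\pi[v-\phi]=\sum_a(\pi'-\pi)(\phi-v)\le2\sigma h+h^2$.

Let $\Phi(t)=t+t^2$, so that $1\le\Phi'\le3$ on $[0,1]$. Then

$$\Phi(v)=\mathbb E_\pi\Phi(\phi)+\Phi'(v)\,\mathbb E_\pi[v-\phi]-\sigma^2\le\mathbb E_\pi\Phi(\phi)+6\sigma h+3h^2-\sigma^2\le\mathbb E_\pi\Phi(\phi)+12h^2.$$

Since $\Phi$ is convex and $\Phi(0)=0$, we also have $\Phi(\phi)\le3G/H+\gamma\,\mathbb E[\Phi(v(s'))\mid s,a]$. Iterating along $\pi$ gives

$$\mathbb E_{\mu_0}v\le\mathbb E_{\mu_0}\Phi(v)\le3\,\mathbb E_{d_\pi}G+12H\,\mathbb E_{\mu_\pi}h^2.$$

Multiply by $H$ and apply (5). ∎

**Lemma 4.** Let $q'\le q$ be vectors in $\mathbb R^A$, with softmax distributions $p'$ and $p$ at temperature $\tau$. Then $\mathrm{hel}^2(p,p')\le\mathbb E_p(q-q')^2/(2\tau^2)$.

*Proof.* The unit vector $\sqrt{p'}$ is parallel to $z=\sqrt p\,e^{-(q-q')/(2\tau)}$. Let $\vartheta\in[0,\pi/2]$ be its angle with the unit vector $\sqrt p$. Then

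$$\mathrm{hel}^2(p,p')=2(1-\cos\vartheta)\le2\sin^2\vartheta\le2\|\sqrt p-z\|_2^2.$$

Now use $0\le1-e^{-t}\le t$ for $t\ge0$. ∎

### B.2 Hiding states

Both lower bounds start from a finite family of small MDPs whose states are grouped into a common set of *cells*. In each MDP, $Q^\star(\cdot,a)$ is constant on cells and $\nu(\mathsf c,a)>0$ for every cell $\mathsf c$ and action $a$. Given a positive distribution $\bar d$ on cell-action pairs, we define

$$d^{\mathcal D}(s,a)=\bar d(\mathsf c,a)\,\frac{\nu(s,a)}{\nu(\mathsf c,a)}\qquad(s\in\mathsf c). \tag{6}$$

Then $w^\star(s,a)=\nu(\mathsf c,a)/\bar d(\mathsf c,a)$ is also constant on cells. We let $\mathcal Q$ and $\mathcal W$ collect the functions $Q^\star$ and $w^\star$ of the whole family.

To *enlarge* an instance, give each cell $n$ names. Each original state receives a prescribed positive rational fraction of its cell's names, by a uniformly random assignment. Spread the initial, transition, covering and data distributions uniformly over the names of each state.

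The name is redrawn at every visit, so a stationary policy acts as its average over the names of each original state. Since the sets $\Sigma(x)$ are convex, enlargement preserves $J^\star$, $J_\Sigma$ and each of Assumptions 1–4.

A *cell learner* observes only cells, actions and rewards, both in the dataset and while its policy runs.

**Lemma 5.** Fix $N$ and $\xi>0$. There is an $n$ with the following property. For any learner whose inputs, other than the dataset, are common to all enlarged instances, there is a cell learner whose expected return on each original instance is within $\xi$ of the learner's expected return averaged over enlargements.

*Proof.* Choose $t_0$ with $\gamma^{t_0}H\le\xi/2$. The cell learner simulates the given learner on the dataset and on the first $t_0$ steps of the episode. To each occurrence of a cell it gives a uniformly random unused name from that cell.

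The true enlarged process can be generated by drawing an original state, drawing one of its copies uniformly, and revealing the name of that copy when it first occurs. A new copy also receives a uniformly random unused name from its cell. The two processes can therefore be coupled until a copy repeats. A repeat has probability at most $(2N+t_0)^2/(f_{\min}n)$, where $f_{\min}$ is the smallest prescribed fraction. Take $n$ to be a large multiple of the denominators, so that this is at most $\xi/(2H)$. ∎

## Appendix C. Detailed proofs for Section 3

### C.1 Proof of Theorem 2

**Step 1: finitely many incompatible constraints.** By (2), there is a $y\in\mathcal X$ such that every $p$ has $\mathrm{TV}(p,\Sigma(x))>\kappa$ for some $x$ within $\eta$ of $y$. For $u\in[0,1]^A$, put $h(x,u)=\max_{p'\in\Sigma(x)}\langle u,p'\rangle$. The minimax theorem gives

$$\mathrm{TV}(p,\Sigma(x))=\max_{u\in[0,1]^A}\ \big(\langle u,p\rangle-h(x,u)\big).$$

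Hence the compact convex sets $\{p\in\Delta(\mathcal A):\langle u,p\rangle\le h(x,u)+\kappa\}$, indexed by $u$ and by $x$ within $\eta$ of $y$, have empty intersection. By Helly's theorem in dimension $A-1$, some $A$ of them, with repetitions allowed, already have empty intersection. Call their parameters $(x^i,u_i,h_i)$. Then

$$\text{every }p\in\Delta(\mathcal A)\text{ has }\langle u_i,p\rangle>h_i+\kappa\text{ for some }i\le A. \tag{7}$$

**Step 2: the MDPs.** An instance is indexed by $i\le A$ and two actions $b,b'\in\{1,2\}$. Its states are $(t,z)$ for $0\le z\le t\le L$, together with *good*, *trap* and *dead*. Each layer $t$ is one cell, and each of the last three states is its own cell. The initial state is $(0,0)$.

- At $(t,z)$ with $t<L$, action $a$ gives a $\mathrm{Bernoulli}(1-x^i_a)$ reward. Independently, the next state is $(t+1,z+1)$ with probability
$$\theta(a)=\tfrac12+\tfrac14\big(u_i(a)-h_i-\kappa/2\big)\in[\tfrac18,\tfrac34],$$
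and is $(t+1,\max\{z-1,0\})$ otherwise.
- At $(L,z)$ the reward is $1$. The next state is *trap* if $z\ge\kappa L/8$ and $a\ne b$, and is *good* otherwise.
- At *trap* the reward is $1$. Action $b'$ leads to *good*, and all other actions lead to *dead*.
- The states *good* and *dead* are absorbing, with rewards $1$ and $0$.

We have $V^\star=H$ at every state except *dead*. Thus $Q^\star((t,z),a)=H-x^i_a$ for $t<L$, and the gap vector there is $x^i$. The function $Q^\star$ is constant on cells and depends only on $(i,b')$, so $|\mathcal Q|\le2A$. Every $q\in\mathcal Q$ has $\max_aq(\cdot,a)=V^\star$. Hence $Tq=Q^\star$, and (B) holds. We choose $\pi^\star$ to play $b$ in layer $L$.

**Step 3: the covering distribution.** Under a $\Sigma$-policy, the walk moves up with conditional probability at most $\bar\theta=1/2-\kappa/8$. Put

$$\rho=\frac{\bar\theta}{1-\bar\theta}=\frac{4-\kappa}{4+\kappa}\le e^{-\kappa/2},\qquad\zeta=e^{-\kappa^2L/16}.$$

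For integers $k\ge1$,

$$\Pr(z_{t+1}\ge k)\le\bar\theta\Pr(z_t\ge k-1)+(1-\bar\theta)\Pr(z_t\ge k+1).$$

Induction on $t$ gives $\Pr(z_t\ge k)\le\rho^k$. So a $\Sigma$-policy reaches *trap* with probability at most $\zeta$, and

$$J_\Sigma\ge H-L-\zeta H. \tag{8}$$

Let $\mu_c$ give each layer mass $1/(4(L+1))$, divided in proportion to $\rho^z$. Give *good* mass $1/4$, give *trap* mass $\zeta/4$, and give *dead* the remainder, which is at least $1/4$. Since $1-\rho\ge2\kappa/5$, every $\Sigma$-policy satisfies

$$\mu_\pi(t,z)\le\frac{\rho^z}{H},\qquad\text{whereas}\qquad\mu_c(t,z)\ge\frac{\kappa\rho^z}{10(L+1)}.$$

At the other three states, $\mu_\pi\le4\mu_c$. Assumption 3 therefore holds with $C_c=4/\kappa$.

In the enlargement we assign names in proportion to $\rho^z$, which is rational. Then $d_c$ and $\mu_0$ are uniform within each cell and are the same in all instances.

**Step 4: the data.** Apply (6), with $\bar d$ equal to the cell-action marginal of $d_c$. We bound $w^\star$ cell by cell.

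- A trajectory visits each layer at most once, and can do so only if it starts in a layer. So $\nu$ gives each layer mass at most $1/(4H)$, and $w^\star\le A$ there.
- The continuation reaches *trap* only if it starts there, or starts in layer $L$ with $z\ge\kappa L/8$. The conditional $\mu_c$-probability of such $z$ in layer $L$ is at most $\zeta$. So $\nu(\textit{trap})\le\zeta/2$, and $w^\star\le2A$ there.
- At *good* and *dead*, $w^\star\le4A$.

Assumption 1 and (R) hold with $C_{\mathcal D}=4A$ and $|\mathcal W|\le4A$.

For $a\ne b$ we have $\nu((L,z),a)=(1-\gamma)d_c((L,z),a)$. Thus a logged transition from layer $L$ enters *trap* with conditional probability at most $\zeta$.

**Step 5: every cell learner fails.** Define a reference experiment on cells. The data pairs have law $\bar d$, the rewards before layer $L$ are $\mathrm{Bernoulli}(1-y_a)$, and both layer $L$ and *trap* always lead to *good*. This experiment does not depend on $(i,b,b')$.

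Let the *transcript* consist of the dataset, the learner's random seed, and the visible episode up to and including action $a_L$. Each logged sample is within total variation $\eta+\zeta$ of a reference sample. Each of the first $L$ episode rewards is within $\eta$ of its reference law. So, in every instance, the transcript is within $N(\eta+\zeta)+L\eta$ of the reference transcript.

Let $\bar p$ be the empirical distribution of $a_0,\dots,a_{L-1}$. Let $a^\dagger$ be the action that the learner would take next if it entered *trap*. Both are functions of the transcript. By (7), the $4A$ events

$$E_{i,b,b'}=\{\langle u_i,\bar p\rangle>h_i+\kappa,\ \ a_L\ne b,\ \ a^\dagger\ne b'\}$$

cover all transcripts. One of them has reference probability at least $1/(4A)$. Consider the corresponding instance.

The transcript is generated without reference to the episode's walk. Conditionally on it, the $L$ moves are therefore independent signs, with up probabilities $\theta(a_t)$. Reflection at zero only increases the walk, so $z_L$ is at least their sum. On $E_{i,b,b'}$, this sum has mean greater than $\kappa L/4$. Hoeffding's inequality gives $z_L\ge\kappa L/8$, except with probability $e^{-\kappa^2L/128}$.

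Since $\zeta\le e^{-\kappa^2L/128}$, condition (3) shows that the episode is at *dead* at time $L+2$ with probability at least $3/(16A)$. Using $\gamma^{L+2}H\ge H-(L+2)$, we get

$$\mathbb EJ_{\hat\pi}\le H-\frac{3H}{16A}+L+2.$$

Condition (3) also gives $\zeta\le1/(16A)$. With (8), this yields

$$\mathbb E[J_\Sigma-J_{\hat\pi}]\ge\frac H{8A}-2(L+1)\ge\frac{3H}{32A}.$$

Lemma 5 with $\xi=H/(32A)$ completes the proof. ∎

### C.2 Proof of Theorem 1

Suppose that $\omega_\Sigma(\eta)\le K\eta^\alpha$. Apply Theorem 3 with $\delta=\varepsilon/3$ and $\eta=\min\{1,(\varepsilon/(3KH))^{1/\alpha}\}$. The first term is at most $\varepsilon H/3$, and polynomially many samples make the second term at most $\varepsilon H/3$. The failure event costs at most $\varepsilon H/3$. This uses only one of (R) and (B), and does not use knowledge of $d_c$.

Conversely, suppose that $\Sigma$ is not stable, but that some learner succeeds with a polynomial sample size of degree $D\ge1$. Fix $\varepsilon=1/(32A)$ and $\alpha=1/(8D)$. There are arbitrarily small $\eta$ with $\omega_\Sigma(\eta)>\eta^\alpha$. For each of them choose

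$$\kappa\in[\eta^\alpha/2,\eta^\alpha]\cap\mathbb Q,\qquad L=\lceil\kappa^{-3}\rceil,\qquad H=64A(L+1).$$

For the parameters of Theorem 2, the learner's sample size satisfies $N+L=O(\kappa^{-4D})=O(\eta^{-1/2})$. The left side of (3) is then

$$O(\eta^{1/2})+O\big(\kappa^{-4D}e^{-1/(128\kappa)}\big),$$

which tends to zero with $\eta$. Theorem 2 gives error at least $H/(16A)>\varepsilon H$, a contradiction.

Finally, suppose that $\inf_\eta\omega_\Sigma(\eta)>0$, and fix a smaller rational $\kappa>0$. For large $H$, take $L=\lfloor H/(64A)\rfloor-1$ and $\eta=e^{-\kappa^2L/128}$. Theorem 2 applies unless $N+L>e^{\kappa^2L/128}/(32A)$. ∎

## Appendix D. Detailed proofs for Section 4

### D.1 Proof of Lemma 1

**A population inequality.** Fix $q$ and put $f=(Q^\star-q)_+$. Since $\pi^\star$ is greedy for $Q^\star$,

$$Q^\star-q=(TQ^\star-Tq)+(Tq-q)\le\gamma P^\star f+(Tq-q).$$

Multiply by $f$ and use $fP^\star f\le\frac12(f^2+P^\star f^2)$. Equation (1) gives $\gamma\,\mathbb E_\nu P^\star f^2=\mathbb E_\nu f^2-(1-\gamma)\mathbb E_{d_c}f^2$. It follows that

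$$\mathbb E_\nu[f(Tq-q)]\ge\frac{\mathbb E_\nu f^2+\mathbb E_{d_c}f^2}{2H}. \tag{9}$$

**Concentration.** Expectations without a subscript refer to one logged transition. There are at most $|\mathcal Q|^2|\mathcal W|$ test variables $Z$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all of them satisfy

$$|\hat{\mathbb E}Z-\mathbb EZ|\le\sqrt{2\,\mathbb E[Z^2]\,\ell/N}+\|Z\|_\infty\,\ell/N.$$

We also have $|\mathrm{td}_q|\le H$ and $\mathbb E[\mathrm{td}_q\mid s,a]=(Tq-q)(s,a)$.

**Case (R).** For $Z=wf(\mathrm{td}_q-f/(4H))$ with $f=(q'-q)_+$, we have $\|Z\|_\infty\le\frac54C_{\mathcal D}H^2$ and $\mathbb EZ^2\le\frac{25}{16}C_{\mathcal D}H^2\mathbb E[wf^2]$. The inequality $\sqrt{xy}\le x/(4H)+Hy$ gives

$$|\hat{\mathbb E}Z-\mathbb EZ|\le\frac{\mathbb E[wf^2]}{4H}+\beta_R.$$

For $q=Q^\star$ we have $\mathbb EZ=-\mathbb E[wf^2]/(4H)$, so $Q^\star$ passes every test. For $q\in\hat{\mathcal Q}$, the test with $(q',w)=(Q^\star,w^\star)$ gives

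$$\mathbb E_\nu[f(Tq-q)]\le\frac{\mathbb E_\nu f^2}{2H}+2\beta_R.$$

By (9), $\mathbb E_{d_c}f^2\le4H\beta_R\le\varepsilon_{\rm stat}$.

**Case (B).** For $Z=e(\mathrm{td}_q-e/2)$, we have $\|Z\|_\infty\le\frac32H^2$ and $\mathbb EZ^2\le\frac94H^2\mathbb Ee^2$. Therefore

$$|\hat{\mathbb E}Z-\mathbb EZ|\le\tfrac14\mathbb Ee^2+\beta_B.$$

For $q=Q^\star$ we have $\mathbb EZ=-\mathbb Ee^2/2$, so $Q^\star$ passes every test. For $q\in\hat{\mathcal Q}$, take $e=Tq-q$. Then $\mathbb EZ=\mathbb Ee^2/2$, so $\mathbb Ee^2\le8\beta_B$. Substituting $fe\le f^2/(2H)+He^2/2$ into (9) gives

$$\mathbb E_{d_c}f^2\le H^2\mathbb E_\nu e^2\le8C_{\mathcal D}H^2\beta_B=\varepsilon_{\rm stat}.\qquad∎$$

### D.2 Proof of Lemma 2

The first claim follows from Lemma 1, because $(Q^\star-\min_kq_k)_+^2\le\sum_k(Q^\star-q_k)_+^2$.

For the second claim, view (4) as a finite zero-sum game. Against any mixed strategy for $q$, draw $q_1,\dots,q_m$ independently from that same strategy. At each state-action pair, exchangeability shows that $q$ is strictly smallest with probability at most $1/(m+1)$. By the minimax theorem, the minimum of (4) is at most $1/(m+1)$. Taking $q=Q^\star\in\hat{\mathcal Q}$ gives

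$$\mathbb E_\lambda\hat{\mathbb E}\,\mathbf 1\{s\in O_{\hat q}\}\le A/m.$$

For a fixed set $O$, the multiplicative Chernoff bound gives $\mu^{\mathcal D}(O)\le2\hat{\mathbb E}\mathbf 1_O+2t/N$ with probability at least $1-e^{-t}$. Apply this to every ensemble in $\mathcal Q^m$, with $t=m\log|\mathcal Q|+\log(2/\delta)\le m\ell$. The total failure probability is at most $\delta/2$. Finally, (1) and Assumption 1 give $\mu_c\le HC_{\mathcal D}\mu^{\mathcal D}$. ∎

### D.3 Proof of Theorem 3

The second term of the bound equals $100AC_cC_{\mathcal D}H^3/m_0$. The claim is trivial if $m_0<1$, so we may assume that $m_0\le m\le2m_0$.

Let $B_{\hat q}$ be the union of $O_{\hat q}$ and the set of states where $Q^\star-\hat q>\eta$ for some action. We use Lemma 2, Markov's inequality under $d_c=\mu_c\times\mathrm{Unif}(\mathcal A)$, and $\ell/N\le m_0^{-2}$. They give

$$\mathbb E_\lambda\mu_c(B_{\hat q})\le HC_{\mathcal D}\Big(\frac{2A}m+\frac{2m}{m_0^2}+\frac{48Am}{m_0^2}\Big)\le\frac{100AHC_{\mathcal D}}{m_0}.$$

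Outside $B_{\hat q}$, all errors $\hat q-Q^\star$ lie in $[-\eta,0]$. There $\|x_{\hat q}(s)-x_{Q^\star}(s)\|_\infty\le\eta$, so $\pi_{\hat q}(\cdot|s)$ is within $\omega_\Sigma(\eta)$ of $\Sigma(x_{Q^\star}(s))$.

At every state, let $\tilde\pi(\cdot|s)$ be a point of $\Sigma(x_{Q^\star}(s))$ nearest to $\pi_{\hat q}(\cdot|s)$. Then $\tilde\pi$ is a $\Sigma$-policy, so $J_{\tilde\pi}\ge J_\Sigma$ and $\mu_{\tilde\pi}\le C_c\mu_c$. By (5),

$$J_\Sigma-J_{\pi_{\hat q}}\le H^2\,\mathbb E_{\mu_{\tilde\pi}}\mathrm{TV}(\tilde\pi,\pi_{\hat q})\le H^2\big(\omega_\Sigma(\eta)+C_c\mu_c(B_{\hat q})\big).$$

Average over $\lambda$. ∎

### D.4 Proof of Theorem 4

At each state, $\pi_\tau$ maximizes the expected value of $Q^\star$ plus $\tau$ times the entropy. Its expected gap is therefore at most $\tau\log A$, and (5) gives $J^\star-J_{\pi_\tau}\le H\tau\log A$. By Lemma 3, every stationary policy $\pi'$ satisfies

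$$J^\star-J_{\pi'}\le3H\tau\log A+12C_cH^2\,\mathbb E_{\mu_c}\mathrm{hel}^2(\pi_\tau,\pi'). \tag{10}$$

(a) As before, we may assume that $m_0\ge1$. Outside $O_{\hat q}$ we have $\hat q\le Q^\star$ at all actions, so Lemma 4 applies. With Lemma 2, this gives

$$\mathbb E_\lambda\mathbb E_{\mu_c}\mathrm{hel}^2(\pi_\tau,\pi_{\hat q})\le2\,\mathbb E_\lambda\mu_c(O_{\hat q})+\frac{m\varepsilon_{\rm stat}}{2\tau^2}\le HC_{\mathcal D}\Big(\frac{4A}m+\frac{28m}{m_0^2}\Big)\le\frac{32AHC_{\mathcal D}}{m_0}.$$

Substitute this into (10).

(b) By Lemma 1, $Q^\star$ is a candidate with objective at most $\varepsilon_{\rm stat}$. Hence both

$$\mathbb E_{\mu_c\times\pi_{\hat q}}(\hat q-Q^\star)_+^2\quad\text{and}\quad\mathbb E_{\mu_c\times\pi_\tau}(Q^\star-\hat q)_+^2$$

are at most $\varepsilon_{\rm stat}$. Use Lemma 4 to compare each of $\hat q$ and $Q^\star$ with $\min\{\hat q,Q^\star\}$. The triangle inequality then gives $\mathbb E_{\mu_c}\mathrm{hel}^2(\pi_\tau,\pi_{\hat q})\le2\varepsilon_{\rm stat}/\tau^2$. Substitute this into (10). ∎

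### D.5 Proof of Theorem 5

Put $g=\tau\log(32N)\le1/4$ and $\zeta=e^{-g/\tau}=1/(32N)$. Let $k$ be the least integer with $2^k\ge32g\sqrt N$, and set $M=2^k$, $p=1/M$ and $H=2(k+4)$. Then

$$\zeta\le\frac1{64g\sqrt N}<p\le\frac1{32g\sqrt N}\le\frac12.$$

**Step 1: the MDPs.** An instance is indexed by $i\le M$ and $b\in\{1,2\}$. The cells are *start*, the cells $(j,t)$ for $j\le M$ and $0\le t\le k$, and *hall*, *trap*, *good* and *dead*. We call $(j,k)$ fork $j$. Unless stated otherwise, a cell has one state, the reward is $1/2$, and the action has no effect.

- From *start*, move to $(j,0)$ for a uniformly random $j$.
- For $j\ne i$ and $t<k$, move from $(j,t)$ to $(j,t+1)$ or to *good*, each with probability $1/2$.
- For $t<k$, the cell $(i,t)$ has a *live* state and a *decoy* state. All incoming transitions enter the live state. The live state moves to $(i,t+1)$, and the decoy moves to *good*.
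- At fork $j$, action $2$ gives a $\mathrm{Bernoulli}(1/2+g)$ reward if $j\ne i$, and a $\mathrm{Bernoulli}(1/2-g)$ reward if $j=i$. Call the action with the smaller mean reward *wrong*.
- The cell *hall* has two states. The wrong action at any fork enters the first, which moves to *trap*. The other action enters the second, which moves to *good*.
- At *trap*, action $b$ leads to *good* and the other action leads to *dead*. These two states are absorbing, and *dead* has reward $0$.

Every policy reaches fork $i$ with probability $p$, and reaches each other fork with probability $p^2$.

We have $V^\star=H/2$ at *good*, at *trap*, at both states of *hall*, and at every state of the cells $(i,t)$. So $Q^\star$ is constant on cells, and $|\mathcal Q|,|\mathcal W|\le2M\le32\sqrt N$. The gap at each fork is $g$, so $\pi_\tau$ takes the wrong action with probability at most $\zeta$. We let $\pi^\star$ break ties uniformly.

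**Step 2: the covering distribution.** Let $\pi^{(u)}$ follow $\pi_\tau$ through time $u$ and follow $\pi^\star$ afterwards. The optimal continuation of $d_{\pi_\tau}$ is

$$(1-\gamma)^2\sum_{0\le u\le n}\gamma^n\,\Pr\nolimits_{\pi^{(u)}}\big((s_n,a_n)=\cdot\,\big). \tag{11}$$

The live state of $(i,t)$ is visited only at time $t+1$. So (11) gives it $(1-\gamma)(t+2)$ times its mass under $\mu_{\pi_\tau}$.

To form $\mu_c$, start from $\mu_{\pi_\tau}$, give the decoy of each cell $(i,t)$ a mass equal to $t+2$ times that of its live state, and normalize. The added mass is at most $k(k+1)p/H\le1$, so Assumption 4 holds with $C_c=2$. No transition enters a decoy. Hence $\nu$ gives equal mass to the live and decoy states of each cell, for each action.

**Step 3: the data.** Each non-absorbing cell is visited at a single time $n\le k+3$. Thus (11) gives each of its cell-action pairs at most $(k+4)/H^2=1/(2H)$ times the largest probability with which some $\pi^{(u)}$ visits that pair. Allowing a factor two for the decoys, and using $\zeta\le p$, we find that $\nu(\mathsf c,a)$ is at most the following weight.

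| Cell and action | Weight |
|---|---|
| $(j,t)$ with $t<k$ and either action; a fork with action $1$ | $p/H$ |
| a fork with action $2$ | $p^2/H$ |
| *trap*, with either action | $\zeta$ |
| *start*, *hall*, *good* or *dead*, with either action | $1$ |

These weights do not depend on $(i,b)$, and their sum lies in $[8,10]$. Normalize them to obtain $\bar d$, and apply (6). Assumption 1 and (R) then hold with $C_{\mathcal D}=10$.

In the logged data, every cell $(j,t)$ with $t<k$ now advances with probability exactly $1/2$, including when $j=i$. By (11), a logged transition from *hall* enters *trap* with probability at most $\zeta$.

Define a reference data law on cells in which action $2$ has mean $1/2+g$ at every fork, and in which *hall* and *trap* always lead to *good*. Changing the transitions at *hall* and *trap* costs at most $N\zeta=1/32$ in total variation. The two Bernoulli laws at fork $i$ have Kullback–Leibler divergence at most $16g^2$, and the corresponding pair has $\bar d$-mass at most $p^2/(8H)$. By Pinsker's inequality, changing that reward costs at most $pg\sqrt{N/H}\le1/32$. So every instance has a cell-level data law within $1/16$ of the reference.

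**Step 4: every cell learner fails.** Fix the dataset and the learner's random seed. The visible path to fork $j$ is then deterministic. Let $F_j\in\{0,1\}$ indicate that the learner plays action $2$ there, and let $\bar F$ be the average of the $F_j$.

Let $D_{i,b}\in[0,2p]$ be the probability of reaching *dead* in instance $(i,b)$. The episode reveals nothing about $b$ before the action at *trap*, so

$$\frac12\sum_bD_{i,b}=\frac12\Big(pF_i+p^2\sum_{j\ne i}(1-F_j)\Big).$$

The average over $i$ is $\frac12\big(p\bar F+p(1-p)(1-\bar F)\big)\ge p/4$.

Take expectations under the reference law, and then replace that law by the data law of each instance. This costs at most $2p/16$. So some instance reaches *dead* with probability at least $p/8$.

The losing action at *trap* is taken at time $k+3$ and has gap $\gamma H/2$. Since $\gamma^{k+4}\ge1/2$, equation (5) gives

$$\mathbb E[J^\star-J_{\hat\pi}]\ge\frac p8\cdot\frac{\gamma^{k+4}H}2\ge\frac{pH}{32}>\frac H{2048\,g\sqrt N}.$$

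Lemma 5, with equal fractions within each cell and a sufficiently small $\xi$, completes the proof. ∎
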